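# Averaged Models for Approximate Consensus with Noise and Delays: A One-Step Proof of the Mean Square Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amelina, Fradkov, Jiang and Vergados bounded the expected maximal squared distance between a network under the local voting protocol and its averaged model. Their setting has Lipschitz agent dynamics that are affine in the control, independent noises and link weights with finite variances, independent bounded delays, and small nonvanishing step sizes. We give a short, self-contained proof of this bound under the same assumptions. It uses one potential function of the error and its running maximum, which obeys a linear one-step recursion. No martingale maximal inequality, Gronwall lemma or a priori moment bound for the random state is invoked. Our explicit constants differ from those printed in the arXiv version in three places. Two-agent examples show that each of the three printed expressions fails when the step size threshold is independent of the horizon, as it is here. The bound for the continuous averaged model without delays and the conditions for mean square $\varepsilon$-consensus follow.

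**Index Terms:** approximate consensus, local voting protocol, averaged models, delays, maximal inequality.

## I. Introduction

Consensus over noisy, randomly switching links is usually obtained by letting the step size of the protocol tend to zero [4], [5]. A network that must respond to changing loads needs a step size that does not vanish, and then only approximate consensus can be expected. Its accuracy can be studied by the method of averaged models [6], [7], which compares the random trajectory with a deterministic one.

In [3] this method was extended to networks with delayed measurements. In [1], Amelina, Fradkov, Jiang and Vergados allowed unbounded weights with finite variances. Their main result [1, Theorem 3] bounds the expected maximal squared distance to the averaged discrete model by $c_1\tau_Te^{c_2\tau_T^2}\bar\alpha$. Here $\bar\alpha$ bounds the step sizes and $\tau_T$ is proportional to their sum. All numbering and constants quoted below refer to [1]; we have not compared them with the journal version [2].

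The proof in [1] follows the standard route of stochastic approximation (see [8]). It unrolls the recursion through the powers of a shift matrix, bounds the second moment of the random state, and applies a martingale maximal inequality and a Gronwall-type lemma. The stochastic Gronwall lemma of [9] merges the last two steps, but applied to the squared error it gives only moments of order less than two.

*In this paper all four steps are replaced by one inequality for the function*
$$V=r^2+(m-r)^2,$$
*where $r$ is the norm of the current error and $m$ is its running maximum.* The running maximum controls every delayed error, so delays need no separate treatment. Since $V$ contains $m$, a bound on $\mathrm EV$ is already a maximal bound. The state-dependent part of the noise is absorbed in the same step.

The function comes from martingale theory. One has $V=2r^2+m(m-2r)$, and $m(m-2r)$ underlies known proofs of Doob's $L^2$ inequality; see Burkholder [10], Obłój and Yor [11], and the pathwise form of Acciaio et al. [12]. What we add is its use, written as a sum of two squares, as a Lyapunov function for an error whose drift depends on the past. The conditional moment estimates and Proposition 1(b) below follow calculations in [1] and are proved here in full.

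We obtain the bound of [1] in the same form and under the same assumptions, A1 and A2 below. The printed values of its constants are not correct in general, so we prove it with corrected values and explain each change by a counterexample.

Section II describes the model and proves the one-step inequality. Section III states the results, Section IV gives the counterexamples, and Section V concludes. The remaining proofs are in the Appendices. The main theorem needs only Lemma 1 and Appendix A.

## II. Preliminaries

### A. Problem Statement

Agents are indexed by superscripts $i\in N=\{1,\dots,n\}$, and vector norms are Euclidean. The states $x_t=[x_t^1;\dots;x_t^n]$ evolve under the *local voting protocol*:
$$x_{t+1}^i=x_t^i+f^i(x_t^i,u_t^i),\qquad 
u_t^i=\alpha_t\sum_{j\ne i}b_t^{i,j}\big(x^j_{t-d_t^{i,j}}-x_t^i+w_t^{i,j}-w_t^{i,i}\big).\tag{1}$$
Here $w_t^{i,j}$ are noises, $d_t^{i,j}\in\{0,\dots,\bar d\}$ are delays, and $b_t^{i,j}\ge0$ are weights. Switching topology is included by setting $b_t^{i,j}=0$ when the link is absent or unused. The initial state $x_0$ and the step sizes $\alpha_t>0$ are deterministic, and $x_t=0$ for $t<0$. Put
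$$D=\bar d+1,\qquad X_t=[x_t;\dots;x_{t-\bar d}],\qquad S_t=\alpha_0+\dots+\alpha_{t-1}.$$

Let $b^{i,j}=\mathrm Eb_t^{i,j}$ and $p_k^{i,j}=\mathrm P(d_t^{i,j}=k)$. The *averaged discrete model* is
$$z_{t+1}^i=z_t^i+f^i\big(z_t^i,\alpha_ts^i(Z_t)\big),\qquad 
s^i(Z_t)=\sum_{j\ne i}b^{i,j}\Big(\sum_{k=0}^{\bar d}p_k^{i,j}z^j_{t-k}-z_t^i\Big),\tag{2}$$
where $Z_t=[z_t;\dots;z_{t-\bar d}]$ and $Z_0=X_0$.

Let $\mathcal L$ be the Laplacian of the averaged extended graph, denoted $\mathcal L(A_{\max})$ in [1]. The first $n$ components of $-\mathcal LZ$ form the vector $s(Z)$, and the others are zero. Thus $\|s(Z)\|\le\|\mathcal L\|\,\|Z\|$, where $\|\mathcal L\|$ may be either the spectral or the Frobenius norm.

The network achieves *mean square $\varepsilon$-consensus* at time $t$ if $\mathrm E|x_t^i-x^\star|^2\le\varepsilon$ for some $x^\star$ and all $i$.

### B. A Preliminary Result

Write $\mathrm E_t$ and $\mathrm{Var}_t$ for the conditional mean and variance given the $\sigma$-algebra $\mathcal F_t$ of a filtration.

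**Lemma 1.** Let $e_t\in\mathbb R^n$ be adapted and square integrable, and put
$$\delta_t=e_{t+1}-e_t,\qquad m_t=\max_{0\le k\le t}\|e_k\|,\qquad V_t=\|e_t\|^2+(m_t-\|e_t\|)^2.$$
Then $m_t^2\le2V_t$. **If** $\|\mathrm E_t\delta_t\|\le\lambda_tm_t$ for a number $\lambda_t\ge0$, **then**
$$\mathrm E_tV_{t+1}\le(1+2\lambda_t)V_t+2\,\mathrm E_t\|\delta_t\|^2.\tag{3}$$

*Proof.* Write $m=m_t$ and $e_t=r\theta$, where $r=\|e_t\|$ and $\theta$ is a unit vector (a fixed one if $r=0$). The first claim is $(r+(m-r))^2\le2V_t$.

Let $\eta=\langle\theta,\delta_t\rangle$, so that $\|e_{t+1}\|\ge r+\eta$. The gap $m_{t+1}-\|e_{t+1}\|$ is either zero or equal to $m-\|e_{t+1}\|$. In both cases it lies between $0$ and $|m-r-\eta|$. Hence
$$V_{t+1}\le\|e_t+\delta_t\|^2+(m-r-\eta)^2\le V_t+2(2r-m)\eta+2\|\delta_t\|^2.$$
Take $\mathrm E_t$, and use $|\mathrm E_t\eta|\le\lambda_tm$ and $|2r-m|\,m=|r^2-(m-r)^2|\le V_t$. ∎

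## III. Main Results

### A. Main Assumptions

We use the assumptions of [1].

**A1.** For all $i$,
$$|f^i(x,u)-f^i(x',u')|\le L_1\big(L_x|x-x'|+|u-u'|\big).$$
Also $\mathrm Ef^i(x,u)=f^i(x,\mathrm Eu)$ for fixed $x$ and integrable random $u$; that is, $f^i$ is affine in $u$.

**A2.** The noises are centered, with variances at most $\sigma_w^2$. The weights have finite second moments. The means and variances of the weights and the laws of the delays do not depend on $t$. All noises, weights and delays are mutually independent.

As in [1], put
$$\bar b=\max_i\sum_{j\ne i}\mathrm E(b_t^{i,j})^2,\qquad \tilde c=nL_1^2\sigma_w^2\bar b,\qquad \hat c=2nL_1^2\bar b.$$
If $L_1\bar b=0$, then (1) and (2) coincide, so we assume $L_1\bar b>0$. Then $n\ge2$ and $\mathcal L\ne0$. Our step size threshold, which does not depend on the horizon, is
$$\tilde\alpha=\frac{L_1\|\mathcal L\|}{8\hat c\sqrt D}.$$

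### B. The Case without Delay

For $\bar d=0$ and any $\alpha>0$, the *averaged continuous model* is
$$\frac{dx^i}{d\tau}=\frac1\alpha f^i\big(x^i,\alpha s^i(x)\big),\qquad x(0)=x_0.\tag{4}$$
The next statement is [1, Theorem 1]. We derive it from the general case.

**Theorem 1.** **If** A1 and A2 hold, $\bar d=0$, $f^i(x,0)=0$ for all $i$ and $x$, and $0<\alpha_t\le\bar\alpha\le\tilde\alpha$, **then** for every $T\ge1$
$$\mathrm E\max_{0\le t\le T}\|x_t-x(S_t)\|^2\le C_1e^{C_2S_T}\bar\alpha,\tag{5}$$
where $C_1$ and $C_2$ depend neither on $T$ nor on the step sizes.

### C. The General Case with Delay

Fix $T\ge1$ and put
$$\tau_T=2^{\bar d}S_T,\qquad \underline\alpha=\min_{1\le t\le T}\alpha_t,\qquad \ell=L_1\big(L_x/\underline\alpha+\sqrt D\,\|\mathcal L\|\big).$$
Let $K$ be any upper bound for the deterministic numbers $\|Z_t\|^2$, $0\le t<T$.

**Theorem 2 (main theorem).** **If** A1 and A2 hold and $0<\alpha_t\le\bar\alpha\le\tilde\alpha$, **then**
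$$\mathrm E\max_{0\le t\le T}\|X_t-Z_t\|^2\ \le\ \frac D2\,c_1\bar\alpha\int_0^{S_T}e^{3\ell y}\,dy\ \le\ c_1\tau_Te^{c_2\tau_T^2}\bar\alpha,\tag{6}$$
where
$$c_1=8n(\tilde c+\hat cK),\qquad c_2=2^{1-\bar d}L_1^2\Big(\frac{L_x^2}{\underline\alpha^2}+2\|\mathcal L\|^2\Big).$$

The outer inequality in (6) is [1, Theorem 3], up to the following differences in the constants. In [1], $c_2$ is printed as
$$2^{1-\bar d}L_1^2\Big(\frac{L_x}{\underline\alpha}+2\bar\alpha^2\|\mathcal L\|^2\Big),\tag{7}$$
and $c_1$ is printed with $K$ replaced by
$$K_0=\Big(\frac{nL_2L_c+\bar\alpha^2\tilde c}{c_3}+\|X_0\|^2\Big)(1+c_3)^T.$$
Here $L_2,L_c$ are constants with $|f^i(x,u)|^2\le L_2(L_c+L_xx^2+u^2)$, $\tilde d=\min\{\bar d,1\}$, and
$$c_3=\tilde d+2^{1+\tilde d/2}L_1\big(L_x+\bar\alpha\|\mathcal L\|\big)+L_2\big(L_x+\bar\alpha^2\|\mathcal L\|^2\big)+\bar\alpha^2\hat c.$$

**Proposition 1.** Let A1 hold, let $0<\alpha_t\le\bar\alpha$, and put $f_0=[f^1(0,0);\dots;f^n(0,0)]$.

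(a) One may always take $K=D\,(\|x_0\|+T\|f_0\|)^2\exp\big(2L_1(L_xT+\sqrt D\,\|\mathcal L\|S_T)\big)$.

(b) If $f_0=0$, one may take $K=K_0$, so that $c_1$ is exactly the constant of [1].

Suppose $L_x=0$ and $f_0=0$, as for $f^i(x,u)=u$. By (a), the error is $O(\bar\alpha)$ whenever $S_T$ stays bounded, also with delays. The printed constant does not give this, because $K_0$ contains the factor $(1+c_3)^T\ge2^T$ when $\bar d\ge1$.

In the same case, if also $3\ell T\bar\alpha\le1$, the integral in (6) is at most $2S_T$. By (b), the inequality of [1] then holds exactly as printed, with a threshold that depends on $T$.

The consensus conditions corresponding to [1, Theorems 2 and 4] follow at once.

**Corollary 1.** Let the assumptions of Theorem 2 hold, and let $t\le T$. **If** $|z_t^i-x^\star|^2\le\varepsilon/4$ for all $i$ and either bound in (6) is at most $\varepsilon/4$, **then** the network achieves mean square $\varepsilon$-consensus at time $t$. Under the assumptions of Theorem 1, the same holds with $x(S_t)$ and (5) in place of $z_t$ and (6).

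Indeed, $\mathrm E|x_t^i-x^\star|^2\le2\,\mathrm E|x_t^i-z_t^i|^2+2|z_t^i-x^\star|^2\le\varepsilon$.

## IV. Counterexamples to the Printed Constants

This section is not used in the proofs. Take $n=2$, $\bar d=0$, $x_0=0$ and $\alpha_t=\bar\alpha=\alpha$. Agent 2 has no neighbors and $f^2(x,u)=u$, so its state stays at zero. Agent 1 observes agent 2 with a weight $b_t$ of mean one. The only nonzero noise is $w_t=w_t^{1,2}$. Then $\|\mathcal L\|=\sqrt2$, and we take $L_1=1$ and $L_2=2$. Each example remains a counterexample if the other two corrections are made.

*1) The term $L_x/\underline\alpha$ in (7).* Let $f^1=x+u$, $L_x=1$, $L_c=0$, $b_t=1$, and let $w_t=\pm1$ with equal probabilities. Then $z_t=0$ and $x^1_{t+1}=(2-\alpha)x_t^1+\alpha w_t$. Fix $T=5$ and let $\alpha\to0$. Then
$$\alpha^{-2}\,\mathrm E(x_5^1)^2\to1+4+16+64+256=341.$$
With the printed constants, $c_1\to32$ and the exponent tends to zero. The printed bound divided by $\alpha^2$ therefore tends to $160$. So it fails for all small $\alpha$, even if the threshold may depend on $T$.

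*2) The factor $\bar\alpha^2$ in (7).* Let $f^1=-u$ and $L_x=L_c=0$, with $b_t$ and $w_t$ as before. Then $z_t=0$ and $x_{t+1}^1=(1+\alpha)x_t^1-\alpha w_t$. For $\alpha=3/T$ and $T\to\infty$,
$$\alpha^{-1}\mathrm E(x_T^1)^2\to(e^6-1)/2>200.$$
Here $\tau_T=3$, $c_1\to32$, and (7) tends to zero. The printed bound divided by $\alpha$ tends to $96$.

*3) The value $K_0$ when $f_0\ne0$.* Let $f^1=1+u$, $L_x=0$, $L_c=1$, $w_t=0$, and let $b_t\in\{1/2,3/2\}$ with equal probabilities. Then $\mathrm Ex_t^1=z_t^1=(1-(1-\alpha)^t)/\alpha$. The error $e_t=x_t^1-z_t^1$ satisfies $e_{t+1}=(1-\alpha)e_t-\alpha(b_t-1)x_t^1$, so
$$\mathrm Ee_T^2\ge\tfrac14(1-\alpha)^{2T}\sum_{t<T}\big(1-(1-\alpha)^t\big)^2.$$
For $\alpha=1/T$ the right side grows linearly in $T$. On the other hand, $\tau_T=1$ and $K_0=O(T)$. The bound with $K_0$ thus stays bounded, for either value of $c_2$.

Examples 2 and 3 rule out the printed expressions for every threshold independent of $T$.

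## V. Conclusion

Under A1 and A2 and for small step sizes, the mean square bound for the averaged model follows from one linear recursion for a sum of two squares. The argument uses only the conditional mean and variance of a single step. It gives the bound of [1] with corrected constants, together with the continuous-model bound and the resulting conditions for approximate consensus.

## Appendix A. Proof of Theorem 2

Let $\mathcal F_t$ be generated by the noises, weights and delays of the times before $t$. We apply Lemma 1 to $e_t=x_t-z_t$, which is square integrable by A1, A2 and induction on $t$. We have $V_0=0$ and
$$\|X_t-Z_t\|^2\le Dm_t^2\le2DV_t.\tag{8}$$
Below, $0\le t<T$ and $\lambda_t=\ell\alpha_t$.

*Mean of a step.* By A2, $\mathrm E_tu_t^i=\alpha_ts^i(X_t)$. By A1,
$$\mathrm E_t\delta_t^i=f^i\big(x_t^i,\alpha_ts^i(X_t)\big)-f^i\big(z_t^i,\alpha_ts^i(Z_t)\big).$$
The Lipschitz condition and (8) give
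$$\|\mathrm E_t\delta_t\|\le L_1\big(L_x+\alpha_t\sqrt D\,\|\mathcal L\|\big)m_t\le\lambda_tm_t.$$
The last step uses $\alpha_t\ge\underline\alpha$ for $t\ge1$, and $m_0=0$ for $t=0$.

*Variance of a step.* Given $\mathcal F_t$, the quantity $u_t^i/\alpha_t$ is the sum of two uncorrelated parts,
$$\sum_{j\ne i}b_t^{i,j}\big(x^j_{t-d_t^{i,j}}-x_t^i\big)\qquad\text{and}\qquad\sum_{j\ne i}b_t^{i,j}\big(w_t^{i,j}-w_t^{i,i}\big).$$
The first part has independent summands, and each bracket is a difference of two distinct coordinates of $X_t$. Its variance is therefore at most $2\bar b\|X_t\|^2$. The variance of the second part is at most
$$\sigma_w^2\,\mathrm E\Big[\sum_{j\ne i}(b_t^{i,j})^2+\Big(\sum_{j\ne i}b_t^{i,j}\Big)^2\Big]\le n\bar b\sigma_w^2.$$
By A1, $\mathrm{Var}_t\delta_t^i\le L_1^2\mathrm{Var}_tu_t^i$. By (8), $\|X_t\|^2\le2K+4DV_t$. Summing over $i$ and using $n\ge2$, we get
$$\mathrm E_t\|\delta_t\|^2\le\lambda_t^2m_t^2+\alpha_t^2\big(n\tilde c+\hat c\|X_t\|^2\big)\le\big(2\lambda_t^2+4D\hat c\alpha_t^2\big)V_t+\tfrac18c_1\alpha_t^2.$$

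*The recursion.* Since $\alpha_t\le\tilde\alpha$, we have $8D\hat c\alpha_t^2\le\lambda_t$. Thus (3) gives
$$\mathrm EV_{t+1}\le(1+3\lambda_t+4\lambda_t^2)\,\mathrm EV_t+\tfrac14c_1\alpha_t^2\le e^{3\ell\alpha_t}\,\mathrm EV_t+\tfrac14c_1\bar\alpha\alpha_t.$$
Therefore
$$\mathrm EV_T\le\tfrac14c_1\bar\alpha\sum_{t<T}\alpha_te^{3\ell(S_T-S_{t+1})}\le\tfrac14c_1\bar\alpha\int_0^{S_T}e^{3\ell y}\,dy.$$
As $\max_{t\le T}\|X_t-Z_t\|^2\le Dm_T^2\le2DV_T$, this is the first inequality in (6).

*Conversion to the form of [1].* Put $\Lambda=\ell S_T$. From $\sinh y\le ye^{y^2/6}$ and $\frac32\Lambda\le\frac35+\frac{15}{16}\Lambda^2$ we obtain
$$\frac1{S_T}\int_0^{S_T}e^{3\ell y}\,dy=e^{3\Lambda/2}\,\frac{\sinh(3\Lambda/2)}{3\Lambda/2}\le e^{3\Lambda/2+3\Lambda^2/8}\le2e^{4\Lambda^2/3}.$$
By the Cauchy–Schwarz inequality,
$$\ell^2\le L_1^2\,(1+D/2)\big(L_x^2/\underline\alpha^2+2\|\mathcal L\|^2\big).$$
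Since $\frac43(1+D/2)\le2^{1+\bar d}$, it follows that $\frac43\Lambda^2\le c_2\tau_T^2$. Together with $DS_T\le\tau_T$, this gives the second inequality in (6). ∎

## Appendix B. Proof of Proposition 1

Put $h_t=z_{t+1}-z_t$.

(a) Let $M_t=\max_{k\le t}\|z_k\|$, so that $\|Z_t\|^2\le DM_t^2$. By A1,
$$\|h_t\|\le\|f_0\|+\mu_tM_t,\qquad \mu_t=L_1\big(L_x+\alpha_t\sqrt D\,\|\mathcal L\|\big).$$
Hence $M_{t+1}\le e^{\mu_t}M_t+\|f_0\|$. Iterating gives the claim.

(b) If $f_0=0$, then $\|h_t\|\le L_1(L_x+\bar\alpha\|\mathcal L\|)\|Z_t\|$. The growth bound gives $\|h_t\|^2\le nL_2L_c+L_2(L_x+\bar\alpha^2\|\mathcal L\|^2)\|Z_t\|^2$. Consequently
$$\|Z_{t+1}\|^2\le\tilde d\,\|Z_t\|^2+\|z_t+h_t\|^2\le(1+c_3)\|Z_t\|^2+nL_2L_c.$$
Iterating gives $\|Z_t\|^2\le K_0$ for $t\le T$. ∎

## Appendix C. Proof of Theorem 1

By A1 and $f^i(x,0)=0$, we have $f^i(x,u)=k^i(x)u$. The Lipschitz condition in $x$ holds for arbitrarily large $u$, so $k^i$ is constant, and $|k^i|\le L_1$. We may therefore take $L_x=0$ and $\ell=L_1\|\mathcal L\|$.

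The matrix $Q=-\mathrm{diag}(k^i)\,\mathcal L$ has operator norm at most $\ell$, and
$$z_t=\prod_{k<t}(I+\alpha_kQ)\,x_0,\qquad x(S_t)=\prod_{k<t}e^{\alpha_kQ}\,x_0.$$
The $k$-th factors of the two products have norms at most $e^{\ell\alpha_k}$, and they differ by at most $\frac12\ell^2\alpha_k^2e^{\ell\alpha_k}$. Replacing the factors one at a time gives, for $t\le T$,
$$\|z_t-x(S_t)\|\le\tfrac12\ell^2\bar\alpha S_Te^{\ell S_T}\|x_0\|\le\tfrac12\ell\bar\alpha e^{2\ell S_T}\|x_0\|.$$
Apply the first inequality in (6) with $K=e^{2\ell S_T}\|x_0\|^2$, and use
$$\|x_t-x(S_t)\|^2\le2\|x_t-z_t\|^2+2\|z_t-x(S_t)\|^2.$$
This yields (5) with
$$C_1=\frac{8n(\tilde c+\hat c\|x_0\|^2)}{3\ell}+\frac{\ell^2\tilde\alpha\|x_0\|^2}{2},\qquad C_2=5\ell.\qquad ∎$$

## References

[1] N. Amelina, A. Fradkov, Y. Jiang, and D. J. Vergados, "Approximate consensus multi-agent control under stochastic environment with application to load balancing," arXiv:1306.3378, 2013.

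[2] N. Amelina, A. Fradkov, Y. Jiang, and D. J. Vergados, "Approximate consensus in stochastic networks with application to load balancing," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, pp. 1739–1752, 2015.

[3] N. O. Amelina and A. L. Fradkov, "Approximate consensus in the dynamic stochastic network with incomplete information and measurement delays," *Autom. Remote Control*, vol. 73, no. 11, pp. 1765–1783, 2012.

[4] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[5] M. Huang, "Stochastic approximation for consensus with general time-varying weight matrices," in *Proc. IEEE Conf. Decision and Control*, 2010.

[6] D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," *Autom. Remote Control*, vol. 35, no. 1, pp. 59–67, 1974.

[7] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 22, no. 4, pp. 551–575, 1977.

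[8] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[9] R. Kruse and M. Scheutzow, "A discrete stochastic Gronwall lemma," arXiv:1601.07503, 2016.

[10] D. L. Burkholder, "Explorations in martingale theory and its applications," in *École d'Été de Probabilités de Saint-Flour XIX—1989*, Lecture Notes in Math., vol. 1464. Springer, 1991, pp. 1–66.

[11] J. Obłój and M. Yor, "On local martingale and its supremum: Harmonic functions and beyond," in *From Stochastic Calculus to Mathematical Finance*. Springer, 2006, pp. 517–533.

[12] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Ann. Appl. Probab.*, vol. 23, no. 4, pp. 1494–1505, 2013.
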